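# On the Tall-Cache Assumption under Virtual Address Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VAT model of Jurkiewicz and Mehlhorn charges for the cache faults of page-table walks. Consider a cache-oblivious algorithm that transfers at most $Q(M)/B$ blocks whenever $M\ge g(B)=\alpha B^\gamma$, where $\gamma>1$. The best known theorem carries this bound over to the VAT model if $M\ge4g(dP)$, where $P$ is the page size and $d$ is the depth of the translation tree. Jurkiewicz and Mehlhorn asked whether the stronger assumption is necessary.

We study this question for caches that hold a sufficiently large constant number of translation paths. For programs that run unchanged, the factor $d$ is necessary in general. If a randomized online simulator may relocate the data, the ordinary assumption $M\ge g(P)$ suffices: the expected number of faults is $O(\log^*d)\cdot Q(M/c)/P$ for a constant $c$. We determine the optimal overhead of online simulation as a function of the machine parameters, up to a constant factor. The lower bound allows arbitrary encodings of the data. If $M\ge P^{\gamma+\varepsilon}$ and a tree node fits in a page, a deterministic simulator that knows no machine parameter achieves constant overhead.

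## 1. Introduction

A refined machine model is most useful when results for the simpler model carry over to it. The VAT (virtual address translation) model [JM] refines the EM (external memory) model [AV]. A memory access walks down a tree of fan-out $K$ and depth $d$ to a page of $P$ cells. The tree nodes and the data pages share a cache of $W$ nodes, that is, of size $M=WP$.

Two transfer theorems are known. Let $C(M,B)$ be the EM cost of a cache-oblivious algorithm. Jurkiewicz and Mehlhorn [JM] bound its number of VAT faults by
$$\sum_{\ell=0}^{d}C\big(\lfloor W/d\rfloor K^\ell P,\;K^\ell P\big).\tag{1}$$
This is weak for algorithms that need a tall cache, $M\ge g(B)$. For these, Jurkiewicz, Mehlhorn and Nicholson [JMN] obtain
$$4d\cdot C(M/4,\;dP),\qquad\text{provided that }M\ge4g(dP).\tag{2}$$
An EM bound of the usual form $Q(M)/B$ thus becomes $4Q(M/4)/P$, but the cache has to be tall for blocks of $d$ pages. The conclusions of [JM] ask whether this is necessary.

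*The answer depends on whether data may be moved.* We take $g(B)=\alpha B^\gamma$ with $\gamma>1$. We assume that the cache is no larger than the data, and that $W\ge c_0(d+1)$ for a large constant $c_0$. Write $M=g(tP)$ with $t\ge1$, so that $t=1$ is the ordinary assumption and (2) needs $t>d$. Let $D\le d$ be the number of layers that remain when the top of the tree is cached. Section 2 gives the definitions.

For programs that run unchanged, the overhead over $Q/P$ can be as large as
$$\mu=1+(D/t)^{\gamma/(\gamma-1)},$$
up to a constant factor, and recursive matrix transposition is an example. This is tight when $Q$ is evaluated at cache size $\Theta(M/\mu)$, see Section 3.

Our main result replaces this polynomial by an iterated logarithm. Let
$$e_0=t,\qquad e_{j+1}=K^{e_j},\qquad\lambda=\min\{j:e_j\ge D\}.$$
*A randomized online simulator runs every program with $O((1+\lambda)\,Q(M/c)/P)$ expected faults, and no online simulator has an asymptotically smaller worst-case overhead.* Here $c$ is a constant, and $\lambda\le\log^*d$ always holds. Hence constant overhead is possible

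- under the ordinary assumption $M\ge g(P)$, if $K\ge d$;
- under $M\ge g(P\log^{(j)}d)$, for every $K$ and any fixed iterate $\log^{(j)}d\ge1$ of the logarithm.

In Section 4 we derive the upper bound from a transfer theorem that has both (1) and (2) as special cases, up to constants and an additive $O(W)$. That simulator uses the machine parameters. We also give a deterministic one that does not, and that has constant overhead if $M\ge P^{\gamma+\varepsilon}$ and $K\le P$. Section 5 proves the lower bound, and Section 6 discusses the scope of the results.

**Related Work:** The closest results are (1) and (2), and the upper bound in Section 3 is a variation on the proof of (2). Bender et al. [B+] study address translation in a model that charges for TLB misses rather than for the nodes of a tree walk.

Our simulators combine known devices. Frigo et al. [FLPR] run cache-oblivious algorithms on software caches indexed by hashing. Sen, Chatterjee and Dumir [SCD] copy blocks to a contiguous buffer to overcome limited associativity. Flushing a cache when it is full is a classical paging rule [KMRS]. Staging data through buffers of tower-like sizes goes back to Aggarwal, Chandra and Snir [ACS]. In their block transfer model with logarithmic access cost, touching $n$ inputs costs $\Theta(n\log^*n)$. That lower bound does not apply to the VAT model, where a scan has constant overhead.

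Our lower bound assigns faults to time scales as in the information transfer method of Pătraşcu and Demaine [PD]. It also uses conditionally independent copies, a standard tool of information theory. The observation specific to address translation is that a cheap set of pages spans a small subtree and therefore has a short description.

## 2. The EM Machine and the VAT Machine

Fix a run of a program. It is a nonempty sequence of $s$ read and write requests to addresses in $[0,m)$. A *$B$-block* is an aligned range of $B$ cells. Let $C(M',B)$ be the least number of block loads that serves the sequence with an initially empty cache of $\lfloor M'/B\rfloor$ blocks.

Fix $g(B)=\alpha B^\gamma$ with constants $\alpha\ge1$ and $\gamma>1$. The **traffic** of the sequence is
$$Q(M')=\max_B\;B\cdot C\big(\max\{M',g(B)\},B\big),$$
where $B$ ranges over the powers of two up to $m$. Thus $Q$ is nonincreasing, and $C(M',B)\le Q(M')/B$ for all such $B$ with $g(B)\le M'$. Taking $B=m$ shows $Q\ge m$. For quadratic $g$, the algorithms of [FLPR] have traffic $O(n)$ for transposing $n$ entries, $O(n+n\log_{M'}n)$ for sorting and FFT, and $O(n^2+n^3/\sqrt{M'})$ for multiplying $n\times n$ matrices.

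In the VAT machine, a node on layer $\ell$ of the translation tree covers a $K^\ell P$-block. The nodes on layer 0 are the data pages. An access visits the path from the root to its page, and a node must be in the cache when it is visited. Every insertion into the initially empty cache is a **fault**. Replacement is optimal, so in upper bounds we may choose the strategy. LRU on twice the cache has at most twice as many faults [ST]. To **pin** a node is to keep it cached for the whole run.

| Symbol | Meaning |
|---|---|
| $P$, $K$ | page size and fan-out |
| $W$, $M=WP$ | cache size in nodes and in cells |
| $d=\lceil\log_K(m/P)\rceil$ | depth of the tree |
| $D=\lceil\log_K(16m/M)\rceil$ | number of layers below the pinned top |
| $t$ | defined by $M=g(tP)$ |

Logarithms without a base are binary, and $\log^+=\max\{0,\log\}$. All results use the following assumptions.

1. $K\ge2$, $P$ and $m$ are powers of two. A cell holds a word of $w$ bits, and every address fits in a word.
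2. $g(P)\le M\le m$.
3. $W\ge c_0(d+1)$ for a sufficiently large constant $c_0$.

The hypothesis of (2) already implies the last assumption up to the constant. Constants depend only on $g$, and in Section 4.3 also on $\varepsilon$. We have $1\le D\le d$ and $W\le Q/P$, and $D=\Theta(d)$ if $m\ge M^2$.

An **online simulator** is a RAM program, possibly randomized, that starts with the data in cells $[0,m)$ and receives the requests one at a time. It must answer each read correctly before it sees the next request. A program combined with a simulator is again a RAM program, with the same output. Our simulators use $O(m)$ addresses, so their trees have depth $d'=d+O(1)$. By assumption 3, a path has $d'+1\le W/16$ nodes.

**Lemma 1.**

(a) *A range of $x$ consecutive cells meets at most $2x/P+2h$ nodes on the lowest $h$ layers.*

(b) *The range $[0,m)$ meets at most $3W/16$ nodes on the layers $D$ and above.*

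(c) *At most $C(NB,B)/N$ disjoint intervals of the request sequence can each contain $2N$ distinct $B$-blocks.*

*Proof.* For (a), the range meets at most $x/(K^\ell P)+2$ nodes on layer $\ell$. For (b), the count is at most $2m/(K^DP)+d'+1\le W/8+W/16$. For (c), a cache of $N$ blocks performs at least $N$ loads in each such interval. ∎

## 3. Programs That Run Unchanged

### 3.1 Sweeps

Both of our lower bounds use the following request sequences. Let $r_i=2^{\lfloor(\gamma-1)i\rfloor}$, and let $z$ be the largest integer with $r_z2^z\le m$. View the memory as a row-major matrix with $2^z$ columns. A **tile of scale $i$** is the product of a set of $r_i$ rows and an aligned interval of $2^i$ columns.

To process a tile of scale 0, read its only cell. To process a tile of scale $i\ge1$, divide its rows into a sequence of groups of $r_{i-1}$ rows and halve its columns. Then process the resulting tiles recursively, group by group, left half first. A **sweep** cuts the matrix into tiles of scale $z$ with consecutive rows and processes them in order. Sweeps differ only in how they form the groups.

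**Lemma 2.** *Every sweep has traffic $Q(M')=m$ for all $M'$. Moreover,*
$$2^z/P\ge\tfrac12K^{(D-5)/\gamma}\qquad\text{and}\qquad r_z=\Omega(W/t).$$

*Proof.* Let $B=2^i$. If $i\le z$, every $B$-block lies in exactly one tile of scale $i$, and this tile has $r_iB\le g(B)$ cells. If $i>z$, then $g(B)>m$. In both cases it suffices to load each block once.

The maximality of $z$ gives $2^z>m^{1/\gamma}/2$. The first inequality follows from $P\le M^{1/\gamma}$ and $m/M\ge K^{D-5}$. Finally, $r_z=\Omega(m^{1-1/\gamma})$ and $m^{1-1/\gamma}\ge M^{1-1/\gamma}=\Theta(W/t)$. ∎

### 3.2 The Stronger Assumption Is Needed

**Theorem 3.** *Run unchanged, every program incurs $O(\mu\,Q(M/(c\mu))/P)$ faults, for a constant $c$. Every sweep incurs $\Omega(\mu\,m/P)$ faults.*

*Proof.* Since $W=\alpha t^\gamma P^{\gamma-1}$,
$$(W/D)^{1/(\gamma-1)}=\Theta\big(DP\,(t/D)^{\gamma/(\gamma-1)}\big).\tag{3}$$

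For the upper bound, let $N=\lfloor W/(8D)\rfloor$. Let $B$ be the largest power of two with $B\le DP$ and $g(B)\le NB$. By (3), $B=\Theta(DP/\mu)$ and $NB=\Theta(M/\mu)$. Pin the nodes of Lemma 1(b) and imitate an optimal EM cache of $N$ blocks of size $B$. Each block needs at most $4D$ further nodes, so the cache is large enough. There are at most $W+4D\,Q(NB)/B$ faults.

For the lower bound, note that every page causes a fault. We may therefore assume that $D/t$ exceeds a large constant. Put $h=D/(2\gamma)$. By Lemma 2, there are at least $h$ layers on which different rows share no node, and $r_zh\ge2W$. Let $i$ be least with $r_ih\ge2W$. Then $1\le i\le z$, and (3) gives $2^i=O(DP/\mu)$.

Each of the $m/(r_i2^i)$ tiles of scale $i$ visits at least $r_ih$ nodes, and so causes at least $r_ih/2$ faults. The total is at least $mh/2^{i+1}=\Omega(\mu m/P)$. ∎

For $m\ge M^2$, constant overhead for all unchanged programs therefore requires $M=\Omega(g(dP))$.

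For example, let $g(B)=B^2$, let $m$ be a power of four, and form the groups from consecutive rows. The sweep is then the order in which transposition by recursion on quadrants reads its input. These reads alone cause $\Omega\big((m/P)(1+D^2P^2/M)\big)$ faults.

## 4. Relocating the Data

A sweep is expensive because the blocks in use lie far apart, so that their paths fill the cache. We copy these blocks into a small region, where their paths merge early. If that region is still too large, we repeat the idea.

### 4.1 A General Transfer Theorem

**Theorem 4.** *There is a constant $c_1$ with the following property. Let $B_0\le\dots\le B_L$ be powers of two, let $N_0,\dots,N_L$ be positive integers with $N_{j+1}\ge2N_j$, and put $M_j=N_jB_j$. Assume $M_0\le M/c_1$ and $M_L\le m$. Define*
$$C_j=C(M_j,B_j),\qquad u_j=\Big\lceil\frac{B_j}{P}\Big\rceil+\log_K^+\frac{M_{\min\{j+1,L\}}}{M},\qquad a=\Big\lfloor\frac{W}{8D}\Big\rfloor.$$
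*There is a randomized online simulator whose expected number of faults on every request sequence is*
$$O\Big(W+\sum_{j=0}^Lu_jC_j+\sum_{\ell=0}^{D-1}\min\big\{C_L,\;C(aK^\ell P,K^\ell P)\big\}\Big).$$
*It executes $O(s+\sum_jB_jC_j)$ instructions in expectation.*

Take $L=0$ and $M_0=\Theta(M)$. Then $B_0=P$ gives (1), and $B_0=\Theta(dP)$ gives (2), up to the term $W$ and constant factors in the cost and in the arguments of $C$. The improvement in Section 4.2 comes from $L>0$. We describe the simulator, prove two lemmas, and then prove the theorem.

**Levels.** Level $j\le L$ is a software cache with $2N_j$ slots for $B_j$-blocks. The slots are filled in order, and each records the number of its block. Level $L+1$ is the **home** range $[0,m)$. We keep two invariants. Every block held by a level is also held, as part of a block, by the next level. The lowest copy of each cell is current.

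To **flush** a level is to write all its blocks back to the next level, in slot order, and declare it empty. A request to address $x$ is served as follows.

1. Search levels $0,1,\dots$ for the first level $i$ that holds $x$.
2. If a level below $i$ is full, let $f$ be the highest such level, and flush levels $0,\dots,f$ in this order.
3. For $j=i-1,\dots,0$, **load** the $B_j$-block of $x$ from level $j+1$ into level $j$.
4. Perform the request on level 0.

These steps preserve the invariants. At the end of the run, all levels are flushed.

Each level $j\le L$ finds its blocks through a **directory**. This is a hash table with chaining, $2N_j$ buckets and a universal hash function. An operation accesses $O(1)$ cells in expectation. The table need not be cleared: a bucket pointer is valid exactly if it points to an occupied slot whose block hashes to that bucket.

**Layout.** Levels $0,\dots,L$, each with its directory and counters, are stored in this order in a **workspace**. The workspace starts at the least power of two that is at least $m$ and at least its own length. Since $M_{j+1}\ge2M_j$, levels $0,\dots,j$ occupy $O(M_j)$ cells. We choose $c_1\ge64$ so that their offsets in the workspace are below $c_1M_j/16$.

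**Lemma 5.** *The number $n_j$ of loads into level $j$ is at most $3\sum_{i\ge j}2^{j-i}C_i$.*

*Proof.* A level holds exactly the blocks requested since its last flush. So when step 2 is executed with $f=i$, there have been requests to $2N_i$ distinct $B_i$-blocks since the last flush of level $i$. By Lemma 1(c), this happens at most $C_i/N_i$ times.

Before its first flush, level $j$ loads distinct requested blocks, and hence at most $C_j$ of them. Each flush is followed by at most $2N_j$ loads before the next one. Thus $n_j\le C_j+2N_j\sum_{i\ge j}C_i/N_i$, and $N_j/N_i\le2^{j-i}$. ∎

**Lemma 6.** *One can pin at most $5W/16$ nodes so that the following holds. The path to a workspace offset $x<M/16$ is entirely pinned. For larger $x$, its unpinned nodes lie on layers $\ell\le2\log_K(16x/M)$.*

*Proof.* On each layer $\ell$, number the nodes that meet the workspace from 0. By the alignment of the workspace, offset $x$ lies under node $\lfloor x/(K^\ell P)\rfloor$. Pin the nodes with number less than $(W/16)K^{-\ell/2}$. There are at most
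$$d'+1+\frac W{16}\sum_{\ell\ge0}2^{-\ell/2}\le\frac{5W}{16}$$
of them. If the node above $x$ on layer $\ell$ is unpinned, then $x/(K^\ell P)\ge(W/16)K^{-\ell/2}$, that is, $K^{\ell/2}\le16x/M$. ∎

*Proof of Theorem 4.* Pin the nodes of Lemmas 1(b) and 6. Reserve room for two paths into the workspace, one for reading and one for writing. On each layer $\ell<D$, reserve $a$ nodes for reads from home and $a$ nodes for writes to home. This uses at most $W/2+W/8+W/4$ nodes.

*Accesses to the workspace.* Level 0 is pinned. All other work can be charged to loads. A load into level $j$, together with the later write-back of that block, is charged two copies of $B_j$ cells and $O(1)$ directory and counter operations. Within the workspace, these touch only levels up to $\min\{j+1,L\}$.

A copy moves its reading and writing positions in increasing order. By Lemmas 1(a) and 6, the charged accesses cause $O(u_j)$ expected faults. The $u_j$ are nondecreasing, so Lemma 5 gives
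$$\sum_ju_jn_j\le6\sum_ju_jC_j.$$

*Accesses to home.* The reads visit a sequence of $n_L\le3C_L$ blocks of size $B_L$. The writes visit the same sequence, because flushes follow slot order. It suffices to consider the reads.

If $K^\ell P\le B_L$, a block causes at most $B_L/(K^\ell P)$ faults on layer $\ell$. These layers contribute $O(u_LC_L)$ in total. If $K^\ell P>B_L$, each block lies under a single node of layer $\ell$. The resulting sequence of $n_L$ nodes is a subsequence of the sequence of $K^\ell P$-blocks requested by the program. With $a$ nodes of cache, it can be served with at most $\min\{n_L,C(aK^\ell P,K^\ell P)\}$ faults.

Pinning costs $O(W)$. The expected instruction count is $O(s+\sum_jB_jn_j)$, and $\sum_jB_jn_j\le6\sum_jB_jC_j$ by Lemma 5. ∎

### 4.2 The Ordinary Tall-Cache Assumption

**Theorem 7.** *There is a randomized online simulator that serves every request sequence with*
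$$O\big((1+\lambda)\,Q(M/c)/P\big)$$
*expected faults and $O(s+(1+\lambda)Q(M/c))$ expected instructions, where $c=2c_1$.*

*Proof.* Let $B_0$ be the largest power of two with $g(B_0)\le M/c$, and let $N_0=\lfloor M/(c_1B_0)\rfloor$. Then $B_0=\Theta(tP)$ and $g(B_0)\le M/c\le M_0\le M/c_1$. Put $y_0=\lceil t\rceil$ and
$$y_{j+1}=y_jK^{y_j},\qquad B_{j+1}=B_jK^{y_j},\qquad N_{j+1}=N_jK^{\lceil\gamma-1\rceil y_j}.$$
Then $M_{j+1}=M_jK^{\lceil\gamma\rceil y_j}$. By induction, $M_j\ge g(B_j)$ and $y_j\ge e_j$. The ratio $B_j/y_j$ does not depend on $j$, so $B_j/P=\Theta(y_j)$. Since the $y_j$ at least double,
$$\log_K(M_{j+1}/M)\le\lceil\gamma\rceil\sum_{i\le j}y_i=O(B_j/P).\tag{4}$$

Let $L$ be the largest index with $M_L\le m$. We have $M_{\lambda+1}\ge M_0K^D\ge16m/c$, and the $M_j$ at least double. Hence $L\le\lambda+O(1)$.

Apply Theorem 4. By (4), $u_j=O(B_j/P)$. Since $M_{L+1}>m$, (4) also gives $D\le5+\log_K(m/M)=O(B_L/P)$. The last sum in Theorem 4 is therefore $O(B_LC_L/P)$. Finally, $B_jC_j\le Q(M_j)\le Q(M/c)$. ∎

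The proof gives the finer bound $O(\sum_{j\le L}Q(2^jM/c)/P)$. For matrix multiplication, this is
$$O\Big(\frac{n^3}{P\sqrt M}+(1+\lambda)\frac{n^2}{P}\Big),$$
so the cubic term has only constant overhead.

For a comparison with Theorem 3, let $g(B)=B^2$, $M=P^2$, $K=2$ and $m\ge M^2$. Here (2) does not apply. Relocation reduces the cost of a sweep from $\Theta(d^2\,m/P)$ to $O((\log^*d)\,m/P)$.

### 4.3 Relocation Without Knowing the Machine

With a slightly larger exponent in the tall-cache assumption, the simulated program can remain oblivious.

**Theorem 8.** *Fix $\varepsilon>0$. There is a deterministic online simulator, depending only on $m$, $g$ and $\varepsilon$, that incurs $O(Q(M/c)/P)$ faults on every machine with $K\le P$ and $M\ge P^{\gamma+\varepsilon}$, for a constant $c$.*

*Proof.* Let $\theta=1/\gamma-1/(\gamma+\varepsilon)$, so that $P\le M^{1/\gamma-\theta}$. Use the simulator of Section 4.1 with a single level and with an AVL tree as its directory. We may assume that $c_1$ is large enough for this layout too. Let $B_0$ be the least power of two with $g(B_0)\ge(\log m)^{2/\theta}$, and let $N_0=\lceil g(B_0)/B_0\rceil$. Then
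$$g(B_0)\le M_0\le2g(B_0)\qquad\text{and}\qquad M_0=\Theta\big((\log m)^{2/\theta}\big).$$
By assumptions 2 and 3, $M$ and $m$ exceed any desired constant. In particular, $M_0\le m$.

The remaining parameters occur only in the analysis. Let $c=2c_1$ and $Q=Q(M/c)$. Let $B$ be the largest power of two with $g(B)\le M/c$, and let $N=\lfloor M/(c_1B)\rfloor$. Then $M/c\le NB\le M/c_1$ and $B/P=\Omega(M^\theta)$.

Cut the requests greedily into phases with at most $2N$ distinct $B$-blocks. By Lemma 1(c), there are at most $1+Q/(NB)=O(Q/M)$ phases. We can thus afford $O(W)$ faults per phase. Pin the nodes of Lemma 6.

*Case 1: $B_0\le B$.* Then $M_0\le M/c_1$, so the whole workspace is pinned. Also $d'+1=O(\log m)=O(M^{\theta/2})$, and hence $d'+1\le B/P$. Moreover, $N_0\le2g(B)/B\le M/(c_1B)$, so $N_0\le N$.

A home cell accessed during a phase lies in a $B$-block requested in that phase, or in one of the at most $2N_0$ blocks held at its start. So at most $4N$ $B$-blocks are involved. By Lemma 1(a), they meet at most $16NB/P\le W/4$ nodes, which we keep cached during the phase.

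*Case 2: $B_0>B$.* Then $M_0>M/c$. Hence $P=O(M_0^{1/\gamma-\theta})$ and $B_0/P=\Omega(M_0^\theta)=\Omega(d'+1)$. With two reserved paths, a load or write-back causes $O(B_0/P)$ faults, not counting directory searches and insertions. By Lemma 5 there are at most $3Q/B_0$ loads, for a total of $O(Q/P)$ faults.

For the remaining accesses, cut the phases further at every flush. This adds at most $1+Q/M_0=O(Q/M)$ phases. Since $K\le P$, we have $\log m\le(d+1)\log P\le M$. The workspace therefore has $M^{O(1)}$ cells, its unpinned nodes lie on $O(\log M)$ layers, and the AVL tree has height $O(\log M)$.

In one phase, the requested cells lie in $2N$ workspace ranges of length $B$, and at most $2N$ distinct keys are searched for or inserted. Consider the search paths of these keys at the start of the phase. An AVL insertion rotates only vertices on its own search path. So the subtrees hanging off these paths keep their key ranges and are never entered. The phase therefore touches $O(N\log M)$ directory cells. The number of unpinned nodes that it needs is at most
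$$4NB/P+O(N\log^2M)\le8NB/P\le W/8.$$
Again we keep them cached during the phase. ∎

This simulator executes $O(s\log\log m+Q(M_0))$ instructions.

## 5. A Matching Lower Bound

We now show that the factor $1+\lambda$ in Theorem 7 is optimal for all parameters allowed in Section 2. The simulator may know the machine, use a tree of any depth, and encode the data in any way. Its registers, including the program counter, may hold up to $M$ words.

**Theorem 9.** *For every randomized online simulator there are data and a sweep on which it incurs $\Omega((1+\lambda)\,m/P)$ expected faults, even with optimal offline replacement.*

The idea is as follows. When a large tile begins, the simulator does not know which of its rows will form a given small tile. The pages that it can afford to visit during the small tile span a small subtree. There are far fewer such subtrees than sets of rows, so the old memory contents are of little use. The simulator must rewrite a constant fraction of the data between the two scales, and there is room for $\Omega(\lambda)$ disjoint ranges of scales.

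We first isolate the information-theoretic step. Here $H$ denotes entropy and $\mathrm I$ denotes mutual information.

**Lemma 10.** *Let $X=(X_1,\dots,X_R)$ consist of independent uniform $\beta$-bit strings. Let $S$ be a uniform $r$-subset of $\{1,\dots,R\}$, independent of $X$. Let $T$, $Y$, $A$ be random variables of finite entropy such that $Y$ is a function of $(X,T)$ and $(X_i)_{i\in S}$ is a function of $(S,Y,A)$. If $k$ is a positive integer with $\Lambda=\log(R/(kr))>0$, then*
$$H(A)+H(S)+\frac{H(Y)}k\ \ge\ \beta\Big(r-\frac{H(T)+2r}{\Lambda}\Big).$$

*Proof.* Given $(X,T)$, draw $(S_1,A_1),\dots,(S_k,A_k)$ independently from the conditional distribution of $(S,A)$. All copies share the same $Y$. So $Y$ and the $k$ pairs determine $X_i$ for every $i$ in $U=S_1\cup\dots\cup S_k$. The other strings consist of $\beta(R-|U|)$ bits. Since $H(X)=\beta R$,
$$\beta\,\mathbb E|U|\le H(Y)+k\big(H(S)+H(A)\big).\tag{5}$$

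It remains to show that the sets overlap little. Fix $l$ and let $G=S_1\cup\dots\cup S_{l-1}$. By conditional independence,
$$\mathrm I(S_l;G)\le\mathrm I(S;X,T)=\mathrm I(S;T\mid X)\le H(T).$$
For a fixed set $G$ of size at most $kr$ and a uniform $r$-subset $S'$,
$$\mathbb E\,2^{\Lambda|S'\cap G|}=\sum_{V\subseteq G}(2^\Lambda-1)^{|V|}\Pr[V\subseteq S']\le\Big(1+\frac{2^\Lambda r}R\Big)^{kr}\le2^{2r}.$$

For distributions $p,q$ and a function $\phi$, Jensen's inequality gives $\mathbb E_p\phi\le\mathrm{KL}(p\|q)+\log\mathbb E_q2^\phi$. Apply this with $p$ the distribution of $S_l$ given $G$, with $q$ uniform, and with $\phi(S')=\Lambda|S'\cap G|$. Since $S_l$ is uniform, the divergence averages over $G$ to $\mathrm I(S_l;G)$. Hence $\Lambda\,\mathbb E|S_l\cap G|\le H(T)+2r$.

Summing over $l$ gives $\mathbb E|U|\ge k\big(r-(H(T)+2r)/\Lambda\big)$. Substituting this into (5) proves the lemma. ∎

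*Proof of Theorem 9.* The simulator must access every page of the input, which causes $m/P$ faults. We may therefore assume that $\lambda$, and hence $D$, exceeds a large constant. Let $L=\lfloor(\lambda-1)/2\rfloor$.

*The distribution.* The data are independent uniform words. Each tile forms its groups by applying an independent uniform permutation to its sorted list of rows and cutting the result into consecutive pieces. We identify a tile by its position in the recursion, which fixes its columns and its interval of requests. The work for a request lasts until the next request arrives.

Give the simulator a separate string of random bits for each request. By averaging, it suffices to prove the bound when these strings are fixed. Let $F$ be the number of faults. We may assume $\mathbb EF\le Lm/P$, and we show $\mathbb EF\ge Lm/(10P)$.

*The scales.* Let $\sigma=\lceil100/(\gamma-1)\rceil$. Let $b_0$ be the power of two in $[40\alpha t,80\alpha t)$, and put
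$$b_{j+1}=b_jK^{\sigma Lb_j},\qquad i_j=\log(b_jP).$$
We check that $i_L\le z$. The numbers $v_j=2\sigma Lb_j$ satisfy $v_{j+1}=v_jK^{v_j/2}\le K^{v_j}$. Since $2^x\ge3x/2$ for all $x$, we have $e_L\ge(3/2)^Lt\ge v_0$ for large $L$. Hence
$$b_L\le v_L\le e_{2L}\le e_{\lambda-1}<D\le2^z/P,$$
where the last step uses Lemma 2 and that $D$ is large.

Fix $j<L$ and write $b=b_j$, $r=r_{i_j}$, $R=r_{i_{j+1}}$ and $k=80L$. We have $rbP\ge(bP)^\gamma/2\ge20M$ and $\log(R/r)\ge100Lb\log K-1$. Therefore
$$b\ge10,\qquad W\le\frac{rb}{20},\qquad\Lambda=\log\frac R{kr}\ge80Lb\log K.\tag{6}$$

*One tile.* Let $J$ be a tile of scale $i_j$, and let $J'$ be the tile of scale $i_{j+1}$ that contains it. Call a page **fresh** for $J$ if the simulator accesses it during $J$ and also during the part of $J'$ before $J$. Let $f_J$ be the number of fresh pages. Let $T_J$ be the subtree formed by the root and all nodes visited during $J$.

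Condition on all permutations except those of the tiles on the chain from $J'$ (included) down to $J$ (excluded). This fixes the rows of $J'$ and all requests before $J'$. Let $X_i$ be the data in the $i$-th row of $J'$ and the columns of $J$, so that $\beta=bPw$. Condition on all other data as well. Let $S$ index the rows of $J$ among those of $J'$. Then $S$ is uniform and independent of $X$, and it determines the requests of $J$.

Since the simulator is online, its memory at the start of $J'$ is a function of $X$. Define

- $Y$ as $T_J$ together with the contents of its pages at the start of $J'$;
- $A$ as the registers and the addresses and contents of the fresh pages, all at the start of $J$.

Then $Y$ is a function of $(X,T_J)$. A page of $T_J$ that is not fresh does not change between the start of $J'$ and the start of $J$. From $(S,Y,A)$ we can therefore replay the simulator during $J$ and obtain its answers $(X_i)_{i\in S}$. So Lemma 10 applies with $T=T_J$.

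We bound the entropies by the lengths of prefix-free codes. A depth-first traversal describes $T_J$ with at most $2+\log K\le3\log K$ bits per node. As $D\ge2$, we have $K\le m\le2^w$. Thus
$$H(T_J)\le3\log K\;\mathbb E|T_J|,\qquad H(Y)\le4Pw\,\mathbb E|T_J|,$$
$$H(S)\le rw,\qquad H(A)\le2Mw+3Pw\,\mathbb Ef_J.$$
Dividing the inequality of Lemma 10 by $Pw$ yields
$$3\,\mathbb Ef_J\ \ge\ rb-2W-r-\frac{4\,\mathbb E|T_J|}k-\frac{b\,(3\log K\;\mathbb E|T_J|+2r)}\Lambda.\tag{7}$$
This is linear in the expectations, so it also holds without the conditioning.

*One scale.* There are $m/(rbP)$ tiles $J$ of scale $i_j$. Every node of $T_J$ is cached at the start of $J$ or is inserted during $J$. So the average of $\mathbb E|T_J|$ over these tiles is at most $W+Lrb\le2Lrb$.

Average (7) over $J$. By (6), each of the four subtracted terms is then at most $rb/10$. The average of $\mathbb Ef_J$ is therefore at least $rb/5$, and
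$$\sum_J(\mathbb Ef_J-W)\ge\frac m{10P}.\tag{8}$$

*All scales.* At least $f_J-W$ fresh pages are absent from the cache at the start of $J$. Mark the first access in $J$ to each of them. The page is inserted between its previous access and the marked one, so distinct marked accesses account for distinct faults.

These two accesses lie in the same tile of scale $i_{j+1}$ and in different tiles of scale $i_j$. This determines $j$, so no access is marked twice. Summing (8) over $j<L$ gives $\mathbb EF\ge Lm/(10P)$. ∎

Sweeps have traffic $m$ at every cache size, so Theorems 7 and 9 match.

## 6. Discussion

### 6.1 The Scope of the Lower Bounds

Theorem 3 concerns programs that run unchanged, and Theorem 9 concerns simulators that learn the requests online. Neither is a lower bound for a computational problem. An algorithm that is redesigned for the VAT model, or that knows its future accesses, may do better.

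### 6.2 Faults and Running Time

Our bounds, like (1) and (2), count cache faults. The simulators pay for fewer faults with the copying instructions stated in Section 4. Current translation trees are shallow, and we have not optimized the constants, so we claim no practical speedup. On such machines $K\ge d$ and hence $\lambda\le1$. The iterated logarithm grows only when the fan-out is small compared with the depth.

## 7. Conclusions

Under the assumptions of Section 2, the stronger tall-cache assumption of [JMN] is necessary for unchanged programs, up to a constant factor, when $m\ge M^2$. With online relocation the ordinary assumption suffices, at a worst-case overhead of $\Theta(1+\lambda)$, where $\lambda\le\log^*d$.

Two questions remain. Is there a natural problem whose VAT complexity exceeds its cache-oblivious complexity by an iterated logarithm? And what is the optimal overhead under $M\ge g(P)$ for a simulator that does not know the machine?

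## References

[ACS] A. Aggarwal, A. K. Chandra, M. Snir. Hierarchical memory with block transfer. FOCS 1987.

[AV] A. Aggarwal, J. S. Vitter. The input/output complexity of sorting and related problems. *Communications of the ACM* 31(9), 1988.

[B+] M. A. Bender et al. Paging and the address-translation problem. SPAA 2021.

[FLPR] M. Frigo, C. E. Leiserson, H. Prokop, S. Ramachandran. Cache-oblivious algorithms. *ACM Transactions on Algorithms* 8(1), 2012.

[JM] T. Jurkiewicz, K. Mehlhorn. On a model of virtual address translation. arXiv:1212.0703. Preliminary version in ALENEX 2013.

[JMN] T. Jurkiewicz, K. Mehlhorn, P. Nicholson. Cache-oblivious VAT-algorithms. arXiv:1404.3577, 2014.

[KMRS] A. R. Karlin, M. S. Manasse, L. Rudolph, D. D. Sleator. Competitive snoopy caching. *Algorithmica* 3, 1988.

[PD] M. Pătraşcu, E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing* 35(4), 2006.

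[SCD] S. Sen, S. Chatterjee, N. Dumir. Towards a theory of cache-efficient algorithms. *Journal of the ACM* 49(6), 2002. arXiv:cs/0010007.

[ST] D. D. Sleator, R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM* 28(2), 1985.
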